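# PAC-Bayesian Consistency and the Price of Mean Field for Deep Recurrent Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep recurrent Gaussian processes (DRGPs) are trained with a variational distribution under which all hidden states are independent. In parametric state-space models this factorization can cause inconsistency. We study its effect on the nonparametric model trained on one trajectory of length $T$. Throughout, the DRGP has time horizon one and squared exponential kernels with hyperparameters from a grid of polynomial range. The objective is optimized globally, and risks are measured along the observed trajectory.

First, the method is universally consistent. For every stationary ergodic input-output process with finite output variance and finite entropy rate, the optimized bound per step converges to minus the entropy rate. An arbitrarily small extra weight on the Gaussian process divergences makes the predictive densities consistent.

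Second, the factorization has a polynomial price. Consider contractive first-order systems with bi-Lipschitz transition and output maps, additive independent uniform inputs and Gaussian output noise, and fix the model's output noise above the true level. With one hidden layer, the mean squared error is exactly $T^{-2/5+o(1)}$. This includes linear systems, for which the exact posterior attains $T^{-1+o(1)}$.

Third, depth lowers the price. In the same setting, $L$ hidden layers have error at most $T^{-2L/(3L+2)+o(1)}$, although one layer suffices to represent the system.

**Keywords:** PAC-Bayesian theory, Deep Gaussian processes, Mean-field approximation, Universal consistency, Lower bounds, Recurrent models

## 1 Introduction

The recurrent Gaussian process of Mattos et al. (2016) and its variants (Föll et al., 2019) model dynamical systems by stacking Gaussian processes (GPs) whose hidden states feed back in time. They are trained by maximizing the REVARB bound, a variational lower bound in which every hidden state has its own independent Gaussian factor. Föll and Steinwart (2019) linked this bound to PAC-Bayesian theory in order to study the consistency of the trained model. Their results concern $N$ independent repetitions of an experiment of fixed length, their proofs assume that the model generates the data, and their oracle inequality retains a variational term that does not vanish with $N$.

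In applications one usually has a single long trajectory. Here consistency looks doubtful, because a hidden state that depends smoothly on its predecessor makes the factorization cost a constant per time step. However, the factorization charges only for the *local slope* of the transition function. A staircase has slope zero on most of its domain and still transmits information, and a GP can learn a staircase.

We develop this observation for the inducing-point DRGP with horizon one specified in Section 4. Staircases suffice for universal consistency on ergodic data with finite variance and entropy rate (Theorem 2). On first-order systems with non-vanishing memory they are also unavoidable, and their cost determines the exact exponent $2/5$ of the tempered one-layer model (Theorems 4 and 5). Additional layers can sharpen the steps, which strictly improves the exponent (Theorem 3).

## 2 Related Work on the theory of variational DGPs

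Contraction rates for exact or tempered posteriors of feed-forward deep GPs are given by Bachoc and Lagnoux (2021), Finocchio and Schmidt-Hieber (2023) and Castillo and Randrianarisoa (2024). Sparse variational approximations of a single GP are analysed by Burt et al. (2019) and Nieman et al. (2022). General variational risk bounds (Alquier et al., 2016; Yang et al., 2020) are informative when the variational gap is small. At the true parameter of a recurrent model, the mean-field gap is typically of order $T$.

Accordingly, Wang and Titterington (2004) proved that mean-field estimators in linear state-space models need not be consistent; see also Turner and Sahani (2011) and Frazier et al. (2021). The established remedy is a less factorized family (Ialongo et al., 2019; Wang et al., 2022). We keep the full factorization. Mattos et al. (2016, Section 6) suggested that one layer might compensate for the mean-field assumption in another, and Theorems 3 and 5 prove a version of this. We know of no earlier universal consistency theorem or exact rate for these models.

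Several ingredients are classical. Theorem 1 is an instance of the method of Zhang (2006), and the oracle inequality in Theorem 3 is of the usual exponential-weights type (Dalalyan and Tsybakov, 2008). Approximation by rescaled squared exponential kernels follows van der Vaart and van Zanten (2009). Markov approximation of the entropy rate is as in Algoet and Cover (1988), and decoupling an estimator from its data through its information content is as in Xu and Raginsky (2017). It is also known that hidden noise penalizes Jacobians (Lim et al., 2021) and that noise-robust recurrent networks behave like finite automata (Casey, 1996; Maass and Orponen, 1998).

## 3 PAC-Bayesian Theory: Notation and Definitions

We observe inputs $x_t\in\mathbb R^d$ and outputs $y_t\in\mathbb R$ for $t=1,\dots,T$. Let $p_t$ be the true conditional density of $y_t$ given $\mathcal F_t=\sigma(x_s,\ s\le t;\ y_s,\ s<t)$. A model with parameter $\theta$ has one-step predictive densities $p_{\theta,t}$ for $y_t$ given $x_1,\dots,x_t,y_1,\dots,y_{t-1}$, with the hidden states integrated out. The predictive risk of a distribution $Q$ of $\theta$ is
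$$\mathcal H(Q)=\frac1T\sum_{t=1}^T\mathbf E_Q\int\big(\sqrt{p_t}-\sqrt{p_{\theta,t}}\big)^2 .$$

We write $\mathbf E$ for expectation over the data. Constants $c,C>0$ may change from line to line and never depend on $T$. We use the Donsker–Varadhan inequality
$$\mathbf E_QZ\le \mathbf{KL}(Q\|P)+\log\mathbf E_Pe^Z, \tag{1}$$
Pinsker's inequality, and the following bounds for an event $E$:
$$Q(E)\le\frac{\mathbf{KL}(Q\|P)+\log2}{\log(1/P(E))},\qquad P(E)\le2Q(E)+2\,\mathbf{KL}(Q\|P). \tag{2}$$
The first follows from (1). The second holds because $\mathbf{KL}$ dominates the squared Hellinger distance.

## 4 The Deep Recurrent Gaussian Process model

We take the model of Mattos et al. (2016) with $L$ hidden layers and time horizon one. With $h_t^{(0)}=x_t$, $h_0^{(l)}=0$ and independent standard normal $\xi_t^{(l)}$,
$$h_t^{(l)}=f^{(l)}\big(h_{t-1}^{(l)},h_t^{(l-1)}\big)+\sigma_l\xi_t^{(l)}\quad(l=1,\dots,L),\qquad y_t=g\big(h_t^{(L)}\big)+\tau\xi_t^{(L+1)} .$$
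Each hidden state is a scalar. The $L+1$ functions have independent centered GP priors, each with its own kernel $s^2\exp(-\frac12\sum_i(v_i-v_i')^2/\ell_i^2)$.

The vector $\omega$ collects all amplitudes, length scales and hidden noise levels $\sigma_l$. Fix any $A\ge 2L$. The *grid* consists of the integer powers of two in $[T^{-A},T^A]$, and $\Omega_T$ is the set of $\omega$ with entries in the grid. The output noise $\tau$ ranges over a set $\mathcal T$ specified in each theorem. We put $\theta=(\omega,\tau,f^{(1)},\dots,f^{(L)},g)$.

A *sparse GP* has a Gaussian law at finitely many inducing points and the prior conditional law elsewhere (Titsias, 2009). The number and positions of these points are free. An element $Q$ of the REVARB family $\mathcal G$ consists of $\omega\in\Omega_T$, $\tau\in\mathcal T$, a sparse GP for each function, and laws $h_t^{(l)}\sim\mathcal N(\mu_t^{(l)},\lambda_t^{(l)})$. All factors are independent.

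The divergence of $Q$ from the prior law $P_\omega$ of functions and states is $\mathbf{KL}(Q)=\mathbf{KL}_{\rm GP}(Q)+\mathbf{KL}_{\rm H}(Q)$. The first term sums the divergences of the sparse GPs from their priors. With $\psi(r)=r-1-\log r$, the second is
$$\mathbf{KL}_{\rm H}(Q)=\frac12\sum_{t,l}\Big[\psi\big(\lambda_t^{(l)}/\sigma_l^2\big)+\sigma_l^{-2}\,\mathbf E_Q\big(\mu_t^{(l)}-f^{(l)}(h_{t-1}^{(l)},h_t^{(l-1)})\big)^2\Big]. \tag{3}$$
The REVARB bound is
$$\mathcal L(Q)=\sum_t\mathbf E_Q\log\mathcal N\big(y_t\mid g(h_t^{(L)}),\tau^2\big)-\mathbf{KL}(Q).$$
Data-dependent choices of $Q$ are assumed measurable.

## 5 PAC-Bayesian Bounds for DRGPs

We begin with a standard type of bound, which needs neither independence nor a correct model. Let $\Delta(Q)=\sum_t\log p_t(y_t)-\mathcal L(Q)$.

**Theorem 1 (Empirical bound).** *Suppose the densities $p_t$ exist and $\mathcal T$ is finite, and put $n_T=|\Omega_T||\mathcal T|$. With probability at least $1-2\delta$, every $Q\in\mathcal G$ satisfies*
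$$\Delta(Q)\ge-\log(n_T/\delta),\qquad T\,\mathcal H(Q)\le\Delta(Q)+\mathbf{KL}_{\rm GP}(Q)+2\log(n_T/\delta).$$

The question is how small the factorization allows such bounds to be. We use the following assumptions.

**Assumption 1 (A1) [ergodic data].** The process $(x_t,y_t)_{t\in\mathbb Z}$ is stationary and ergodic, $\mathbf Ey_0^2<\infty$, the density $p_0$ exists, and $\mathbf E|\log p_0(y_0)|<\infty$.

**Assumption 2 (A2) [first-order system].** The $x_t$ are independent and uniform on $[0,1]$, and
$$z_0=0,\qquad z_t=F(z_{t-1})+x_t,\qquad u_t=G(z_t),\qquad y_t=u_t+\tau_0\epsilon_t .$$
The $\epsilon_t$ are standard normal, independent of each other and of the inputs, and $\tau_0>0$. The map $G$ is Lipschitz, and $F$ is Lipschitz with constant less than one.

**Assumption 3 (A3) [non-vanishing memory].** For some $a_->0$, both $|F(z)-F(z')|$ and $|G(z)-G(z')|$ are at least $a_-|z-z'|$ for all $z,z'$.

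Assumption 1 allows feedback from outputs to inputs, non-Gaussian noise and arbitrarily long memory. The number $-\mathbf E\log p_0(y_0)$ is the entropy rate of the outputs given present and past inputs.

**Theorem 2 (Universal consistency).** *Assume (A1), let $L\ge1$, and let $\mathcal T$ be the grid.*

1. *Almost surely, $T^{-1}\sup_{Q\in\mathcal G}\mathcal L(Q)\to\mathbf E\log p_0(y_0)$.*
2. *Let $\inf_T\kappa_T>0$ and $\kappa_T=o(T)$. If $\hat Q$ maximizes $\mathcal L-\kappa_T\mathbf{KL}_{\rm GP}$ over $\mathcal G$ up to $o(T)$, then $\mathcal H(\hat Q)\to0$ almost surely.*

Theorems 1 and 2 are proved in Appendix B. Under (A2) we measure the error of a draw from $Q$ and of the variational mean by
$$\mathcal R(Q)=\frac1T\sum_t\mathbf E_Q\big(g(h_t^{(L)})-u_t\big)^2,\qquad \bar{\mathcal R}(Q)=\frac1T\sum_t\big(\mathbf E_Q\,g(h_t^{(L)})-u_t\big)^2\le\mathcal R(Q).$$
Choosing $\tau>\tau_0$ below is the usual tempering of a Gibbs posterior.

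**Theorem 3 (Oracle-type inequality and rates).** *Assume (A2) and let $\mathcal T=\{\tau\}$ with $\tau>\tau_0$. Let $\hat Q$ maximize $\mathcal L$ over $\mathcal G$ up to $1$, and put $\mathcal C(Q)=T\mathcal R(Q)/(2\tau^2)+\mathbf{KL}(Q)$. Every $Q^*\in\mathcal G$ that depends only on the inputs satisfies*
$$(1-\tau_0/\tau)\,\mathbf E\,\mathcal C(\hat Q)\le\mathbf E\,\mathcal C(Q^*)+1+\log(1+|\Omega_T|). \tag{4}$$
*For every $\varepsilon>0$ and all large $T$:*

1. *$\mathbf E[\mathcal R(\hat Q)+\mathbf{KL}(\hat Q)/T]\le T^{-2L/(3L+2)+\varepsilon}$.*
2. *If $L=1$ and $\hat Q$ is instead the exact posterior for the evidence-maximizing $\omega\in\Omega_T$, then $\mathbf E\mathcal R(\hat Q)\le T^{-2/3+\varepsilon}$. If also $F,G\in C^\infty$, then $\mathbf E\mathcal R(\hat Q)\le T^{-1+\varepsilon}$.*

The proof is in Appendix C. As $L\to\infty$, the exponent in part 1 tends to $2/3$. This is the minimax exponent of Lipschitz regression (Stone, 1982), which is the case $F=0$.

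The next result holds for every rule that selects a factorized distribution and its hyperparameters, even a rule that knows the system.

**Theorem 4 (Lower bound).** *Assume (A2) and (A3), and let $L=1$, $1/3<\beta<1/2$ and $\varepsilon>0$. For all large $T$ and every data-dependent $Q\in\mathcal G$,*
$$\mathbf E\big[\mathcal R(Q)+\mathbf{KL}(Q)/T\big]\le T^{-\beta}\quad\Longrightarrow\quad\mathbf E\bar{\mathcal R}(Q)\ge T^{4\beta-2-\varepsilon}.$$
*In particular, the hypothesis is impossible for $\beta>2/5$ and large $T$.*

**Theorem 5 (Exact rate).** *Assume (A2) and (A3), let $L=1$, and let $\hat Q$ maximize $\mathcal L$ over $\mathcal G$ up to $1$.*

1. *If $\mathcal T=\{\tau\}$ with $\tau>\tau_0$, then both $\mathbf E\mathcal R(\hat Q)$ and $\mathbf E\bar{\mathcal R}(\hat Q)$ equal $T^{-2/5+o(1)}$.*
2. *If $\mathcal T\subset[\tau_-,\infty)$ for a fixed $\tau_->0$, so that $\tau$ may equal $\tau_0$ or be learned, then $\mathbf E\mathcal R(\hat Q)\ge T^{-2/5-o(1)}$.*

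Both theorems are proved in Appendix D. The lower bounds hold for each individual system.

### 5.1 Example: a linear system

Let $u_t=z_t=az_{t-1}+x_t$ with $0<|a|<1$, and let $\tau>\tau_0$. Theorems 3 and 5 give:

| Inference | Mean squared error |
|---|---|
| Exact posterior, one hidden layer | at most $T^{-1+o(1)}$ |
| REVARB, one hidden layer | exactly $T^{-2/5+o(1)}$ |
| REVARB, two hidden layers | at most $T^{-1/2+o(1)}$ |
| REVARB, $L$ hidden layers | at most $T^{-2L/(3L+2)+o(1)}$ |

The exponents have a simple informal explanation. For the true transition function, (3) costs $\min_r\frac12(\psi(r)+a^2r)=\frac12\log(1+a^2)$ per step, however small the hidden noise is. A staircase with $K$ steps, whose risers occupy a fraction $w$ of the axis, has squared error $K^{-2}$. It needs $K/w$ inducing points and is charged for its slope a fraction $w$ of the time. Minimizing
$$K^{-2}+w+\frac{K}{wT}$$
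gives $T^{-2/5}$. With $L$ layers, the lower layers steer the state away from the risers, and the middle term becomes $w^L$.

The fitted one-layer model really is flat. Let $\tilde f$ be $f^{(1)}$ averaged over the hidden noise in its first argument. Inequality (8) below and Theorem 3 give
$$\frac1T\sum_{t\ge2}\mathbf E\min\big\{1,\mathbf E_{\hat Q}\,[\partial_1\tilde f(\mu_{t-1},x_t)]^2\big\}\le \frac CT\,\mathbf E\,\mathbf{KL}_{\rm H}(\hat Q)\le T^{-2/5+o(1)}.$$
So the model recovers the signal, while its linearization has a pole near $0$ at most time steps and the true pole is $a$.

## 6 Conclusion

For the DRGP of Section 4, full factorization is compatible with universal consistency. On the systems in (A2) and (A3) it costs a power of $T$, and a second hidden layer provably reduces that cost. The example also shows that an accurate fit does not justify linearizing the model, for instance to design a controller.

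We have not proved lower bounds for $L\ge2$, for longer horizons or for sparse spectrum kernels. The results do not address local optimization or free simulation on new inputs.

# Appendix

## A Lemma 1 on sparse GPs and Lemma 2 on polynomials

**Lemma 1.** *Consider a GP prior on $\mathbb R^n$ as in Section 4, with amplitude one.*

*(a) Let all length scales be one. For every probability measure $\nu$, every $\phi\in L^2(\nu)$ and every $\varepsilon>0$, some sparse GP $Q$ with finite divergence satisfies $\int\mathbf E_Q(f-\phi)^2d\nu\le\varepsilon$.*

*(b) Let $n\le2$, and fix $R,B>0$, $0<\eta<1/10$ and constants $C_\alpha$. Let $\phi$ be smooth and supported in $[-R,R]^n$, with $|\partial^\alpha\phi|\le C_\alpha\prod_ib_i^{\alpha_i}$ for all $\alpha$, where $1\le b_i\le T$. For large $T$ there are length scales in the grid and a sparse GP $Q$ with divergence at most $T^{5\eta}\prod_ib_i$ such that $\mathbf E_Q(f(v)-\phi(v))^2$ is at most $T^{-B}$ on $[-R,R]^n$ and at most $T^3$ everywhere.*

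**Proof.** Let $\phi_0$ lie in the reproducing kernel Hilbert space, with norm $\|\phi_0\|$. Let $Z$ be a set of $M$ inducing points with kernel matrix $\mathbf K_Z$, and let $\pi_Z(v)\le1$ be the prior standard deviation of $f(v)$ given $f(Z)$. Choose $f(Z)\sim\mathcal N(\phi_0(Z),\rho\mathbf K_Z)$ with $0<\rho<1$. The mean of this sparse GP is the kernel interpolant of $\phi_0$, whose error is at most $\pi_Z\|\phi_0\|$. Hence
$$\mathbf{KL}\le\tfrac12\|\phi_0\|^2+\tfrac M2\log\tfrac1\rho,\qquad\mathbf E_Q(f-\phi_0)^2\le\pi_Z^2(1+\|\phi_0\|^2)+\rho. \tag{5}$$

(a) Kernel sections span a dense subspace of $L^2(\nu)$, because a finite signed measure whose Gaussian convolution vanishes is zero. Choose $\phi_0$ close to $\phi$, let $Z$ increase to a dense set and let $\rho\to0$. The claim follows from (5) by dominated convergence.

(b) Take $\ell_i\in(T^{-\eta}/(2b_i),T^{-\eta}/b_i]$. Obtain $\phi_0$ by restricting the Fourier transform of $\phi$ to $\{|\xi_i|\le b_iT^\eta\text{ for all }i\}$. Integration by parts gives $|\hat\phi(\xi)|\le C_k\min_i(b_i/|\xi_i|)^k$ for every $k$. So $\|\phi-\phi_0\|_\infty$ is smaller than any fixed power of $1/T$. On the retained frequencies the spectral density of the kernel is at least $c\prod_i\ell_i$, whence $\|\phi_0\|^2\le CT^{2\eta}\prod_ib_i$.

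Let $Z$ be a lattice in $[-R-1,R+1]^n$ with spacings $\ell_iT^{-\eta}$, so that $M\le CT^{4\eta}\prod_ib_i$. The prior derivative $\partial^\alpha f$ has standard deviation of order $\prod_i\ell_i^{-\alpha_i}$. Tensor Lagrange interpolation from $k^n$ neighbouring points therefore gives $\pi_Z\le C_kT^{-\eta k}$ on $[-R,R]^n$. Apply (5) with $k$ large and $\rho=T^{-B-1}$. ∎

**Lemma 2.** *Let $P$ be a polynomial of degree at most $D$, let $I$ be an interval, and let $E\subset I$ have Lebesgue measure $|E|\ge|I|/2$. Then*
$$\sup_I|P|\le C_D\sup_E|P|,\qquad |I|\sup_I|P'|\le C_D|P(E)|.$$

**Proof.** The first bound is Remez's inequality, which also holds when $|E|\ge|I|/4$ (Borwein and Erdélyi, 1995, Section 5.1). A non-constant $P$ takes each value at most $D$ times, so $\int_E|P'|\le D|P(E)|$. Thus $|P'|\le4D|P(E)|/|I|$ on a set of measure at least $|I|/4$. Apply Remez's inequality to $P'$. ∎

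## B Proof of Theorem 1 and Theorem 2

**Proof of Theorem 1.** Put $H_t^2=\int(\sqrt{p_t}-\sqrt{p_{\theta,t}})^2$, so that $\int\sqrt{p_tp_{\theta,t}}\le e^{-H_t^2/2}$. For fixed $\theta$, successive conditioning shows that
$$Z_1=\prod_t\frac{p_{\theta,t}(y_t)}{p_t(y_t)}\qquad\text{and}\qquad Z_2=Z_1^{1/2}\exp\Big(\frac12\sum_tH_t^2\Big)$$
have expectation at most one. Integrate each over the GP priors and sum over $(\omega,\tau)$. By Markov's inequality, both sums are at most $n_T/\delta$ with probability at least $1-2\delta$.

On this event, (1) gives $\mathbf E_Q\log Z_i\le\mathbf{KL}_{\rm GP}(Q)+\log(n_T/\delta)$ for all $Q$ and $i=1,2$. Jensen's inequality over the hidden states gives $\mathbf E_Q\log Z_1\ge\mathbf{KL}_{\rm GP}(Q)-\Delta(Q)$. Both claims follow. ∎

**Proof of Theorem 2.** Fix $\varepsilon>0$. We construct $Q_T\in\mathcal G$, for large $T$, with $\mathbf{KL}_{\rm GP}(Q_T)$ finite and independent of $T$, and
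$$\liminf_{T}T^{-1}\mathcal L(Q_T)\ge\mathbf E\log p_0(y_0)-3\varepsilon\quad\text{almost surely}. \tag{6}$$
Since $Q_T$ serves only as a competitor, it may depend on the unobserved past.

*Step 1: a finite-state approximation.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Take refining sequences of finite partitions of $\mathbb R^d$, and of $\mathbb R$ into non-degenerate intervals, that generate the Borel sets. At level $k$, let $s_t\in\{1,\dots,n\}$ encode the cells of $x_{t-k},\dots,x_t$ and $y_{t-k},\dots,y_{t-1}$. Then $s_{t+1}$ is determined by $s_t$ and the cells of $y_t$ and $x_{t+1}$.

For $y$ in the cell $I$, put $w_s(y)=\Pr(y_0\in I\mid s_0=s)/\int_I\varphi$, with $w_s=1$ if $s$ has probability zero. Consider the law of (past, $y_0$), and the law under which $y_0$ is instead standard normal and independent of the past. Their divergence on the finite σ-algebra of level $k$ is $\mathbf E\log w_{s_0}(y_0)$. Divergences converge along generating filtrations (Gray, 2011), so this tends to $\mathbf E\log(p_0/\varphi)(y_0)$.

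Fix $k$ large and mix each $w_s$ with a small multiple of $1$. We obtain densities $r_s=w_s\varphi$ with $c\le w_s\le C$ and
$$\mathbf E\log r_{s_0}(y_0)\ge\mathbf E\log p_0(y_0)-\varepsilon .$$

Let $\Psi_s$ be the increasing map that transports $\varphi$ to $r_s$. Outside a finite set, $\Psi_s'(\zeta)=\varphi(\zeta)/r_s(\Psi_s(\zeta))$. This derivative is bounded above and away from zero. Indeed, for $y=\Psi_s(\zeta)$ the ratios $\Phi(\zeta)/\Phi(y)$ and $(1-\Phi(\zeta))/(1-\Phi(y))$ lie in $[c,C]$, and $\varphi\circ\Phi^{-1}$ is concave and nonnegative, so $\varphi(\zeta)$ and $\varphi(y)$ are comparable.

*Step 2: embedding with deterministic functions.* Let all $\sigma_l=1$, and let $b\ge1$ and $\tau\le1$. Constants in this step do not depend on $b$ or $\tau$. Let $j(x)$ be the index of the cell of $x$. Each layer reads an index $j$ from its second argument $v$: the first layer reads $j(v)$, and the others read the index nearest to $v/(4b)$. For $l<L$, put
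$$\phi^{(l)}(h,v)=4bj,\qquad \mu_t^{(l)}=4b\,j(x_t),\qquad\lambda_t^{(l)}=1 .$$

For $|\zeta|<b$, put $\phi^{(L)}(4bs+\zeta,v)=4bs'$, where $s'$ is the successor of $s$ after output $\Psi_s(\zeta)$ and input cell $j$. Elsewhere let $\phi^{(L)}=0$. Define the output function by $\gamma(4bs+\zeta)=\Psi_s(\zeta)$ for $|\zeta|\le b$, interpolate linearly between these intervals, and continue with slope one outside. Then $\gamma$ is onto and $C$-Lipschitz, and $|h|\le C(b+|\gamma(h)|)$.

Let $\zeta_t=\Psi_{s_t}^{-1}(y_t)$, so that $|\zeta_t|\le C(1+|y_t|)$. If $|\zeta_t|<b$, put
$$\mu_t^{(L)}=4bs_t+\zeta_t,\qquad\lambda_t^{(L)}=\tau^2/\Psi_{s_t}'(\zeta_t)^2 .$$
Otherwise let $\mu_t^{(L)}$ be the smallest solution of $\gamma(\mu)=y_t$, and let $\lambda_t^{(L)}=\tau^2$. With these functions in place of the GPs, time $t$ contributes to $\mathcal L+\mathbf{KL}_{\rm GP}$ the amount
$$B_t=\frac12\Big[\log\frac{\lambda_t^{(L)}}{2\pi\tau^2}+1-\lambda_t^{(L)}-\frac{\mathbf E_Q(y_t-\gamma(h_t^{(L)}))^2}{\tau^2}-\sum_l\mathbf E_Q\big(\mu_t^{(l)}-\phi^{(l)}(h_{t-1}^{(l)},h_t^{(l-1)})\big)^2\Big].$$
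We always have $|B_t|\le C(b^2+y_t^2)$.

Let $E_b=\{|\zeta_{-1}|<b,\ |\zeta_0|<b\}$, and let $\tau\to0$ on this event. Almost surely neither $y_{-1}$ nor $y_0$ is an endpoint of a cell. Hence $\mathbf E_Q(y_0-\gamma(h_0^{(L)}))^2/\tau^2\to1$, and $h_{-1}^{(L)}$ identifies $s_{-1}$ and the cell of $y_{-1}$ with $Q$-probability tending to one. Each input index is misread with probability at most $2e^{-2b^2}$. Therefore, on $E_b$,
$$\liminf_{\tau\to0}B_0\ge\log\frac{\varphi(\zeta_0)}{\Psi_{s_0}'(\zeta_0)}-Cb^2e^{-2b^2}=\log r_{s_0}(y_0)-Cb^2e^{-2b^2}.$$
Since $\mathbf Ey_0^2<\infty$, we have $\mathbf E[(b^2+y_0^2)1_{E_b^c}]\to0$ as $b\to\infty$. By Fatou's lemma we can fix first $b$ and then a power of two $\tau$ such that $\mathbf EB_0\ge\mathbf E\log p_0(y_0)-2\varepsilon$.

*Step 3: sparse GPs.* Each function enters $\mathbf EB_0$ through one mean square. Apply Lemma 1(a) to it, with $\nu$ the joint law of its arguments under the data distribution and the Gaussian factors. By Minkowski's inequality, replacing the functions by sparse GPs can be made to cost at most $\varepsilon$. The resulting sequence $B_t$ is stationary, ergodic and integrable. The initial condition $h_0^{(l)}=0$ changes only $B_1$. The ergodic theorem gives (6).

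*Step 4: conclusion.* The ergodic theorem also gives $T^{-1}\sum_t\log p_t(y_t)\to\mathbf E\log p_0(y_0)$. By Borel–Cantelli, Theorem 1 with $\delta=T^{-2}$ holds almost surely for all large $T$. In particular $\inf_Q\Delta(Q)\ge-C\log T$. Together with (6), this proves part 1.

For part 2, comparison with $Q_T$ for a sequence $\varepsilon\to0$ gives $\Delta(\hat Q)+\kappa_T\mathbf{KL}_{\rm GP}(\hat Q)\le o(T)$. Hence both $\mathbf{KL}_{\rm GP}(\hat Q)$ and $\Delta(\hat Q)$ are $o(T)$, and Theorem 1 gives $\mathcal H(\hat Q)\to0$. ∎

## C Proof of Theorem 3

*The oracle inequality.* Put $e_t=g(h_t^{(L)})-u_t$. Up to a term that depends only on $\tau$ and the data,
$$-\mathcal L(Q)=\frac{T\mathcal R(Q)}{2\tau^2}+\mathbf{KL}(Q)-\frac{\tau_0}{\tau^2}\mathbf E_Q\langle\epsilon,e\rangle .$$
For $\nu>0$ let $Z_\nu=\log\big(1+\sum_\omega\mathbf E_{P_\omega}e^{\nu\langle\epsilon,e\rangle-\nu^2\|e\|^2/2}\big)$. The law $P_\omega$ does not depend on $\epsilon$, so $\mathbf EZ_\nu\le\log(1+|\Omega_T|)$. By (1), every $Q$ satisfies
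$$\nu\,\mathbf E_Q\langle\epsilon,e\rangle\le\tfrac{\nu^2}2T\mathcal R(Q)+\mathbf{KL}(Q)+Z_\nu. \tag{7}$$
Use $\nu=1/\tau$ for $\hat Q$, and $\mathbf E\,\mathbf E_{Q^*}\langle\epsilon,e\rangle=0$ for $Q^*$. Then $\mathcal L(\hat Q)\ge\mathcal L(Q^*)-1$ yields (4). The argument does not use the form of $\mathcal G$.

*Staircases.* Fix a small $\eta>0$ and put
$$K=T^{L/(3L+2)},\qquad w=T^{-2/(3L+2)},\qquad\varrho(v)=\operatorname{dist}(Kv,\mathbb Z+\tfrac12).$$
Let $\chi$ be the distribution function of a smooth, symmetric, unimodal density supported in $[-1,1]$. Then $|\chi(v)-\frac12|\ge|v|/2$ for $|v|\le1$. For a Lipschitz map $H$, let $H_j$ be a point of $K^{-1}\mathbb Z$ nearest to $H(j/K)$, and define
$$H^\#(v)=H_j+(H_{j+1}-H_j)\,\chi\big((Kv-j-\tfrac12)/w\big),\qquad j\le Kv\le j+1 .$$
This function is smooth, $C/w$-Lipschitz and within $C/K$ of $H$. Its $k$th derivative is at most $C_k(K/w)^k$ for $k\ge1$. On $\{\varrho>w\}$ it is locally constant with values in $K^{-1}\mathbb Z$. For $S=\mathrm{id}^\#$ we also have
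$$\varrho(S(v))\ge\min\{1/2,\ \varrho(v)/(2w)\}.$$

*Part 1.* Take the target functions
$$\phi^{(l)}(h,v)=S(v)\quad(l<L),\qquad\phi^{(L)}(h,v)=F^\#(h)+v,\qquad\gamma=G^\# .$$
Choose $\sigma_L$ in the grid within a factor two of $T^{-\eta}w/K$, and $\sigma_{l-1}$ within a factor two of $\sigma_l/T^2$. Put $\lambda_t^{(l)}=\sigma_l^2$, $\mu_t^{(0)}=x_t$, and $\mu_t^{(l)}=S(\mu_t^{(l-1)})$ for $1\le l<L$. Starting from $\mu_0^{(L)}=0$, let $\mu_t^{(L)}$ be a point of $\{\varrho\ge2w\}$ nearest to
$$m_t=F^\#(\mu_{t-1}^{(L)})+\mu_t^{(L-1)} .$$

The first summand lies in $K^{-1}\mathbb Z$, so $\varrho(m_t)=\varrho(\mu_t^{(L-1)})$. Hence $\mu_t^{(L)}\ne m_t$ only if $\varrho(x_t)<(2w)^L$, which has probability at most $Cw^L$. In that case $|\mu_t^{(L)}-m_t|\le2w/K\le CT^\eta\sigma_L$.

Since $F$ is a contraction, the $z_t$ are bounded and $|\mu_t^{(L)}-z_t|\le C/K$. Choose $R$ so that all means lie in $[-R+2,R-2]$. Multiply each target by a fixed smooth cutoff, supported in $[-R,R]^n$ and equal to one on $[-R+1,R-1]^n$. Apply Lemma 1(b) with $B=2A+2$, with $b_i=K/w$ in the staircase variable and $b_i=1$ in the other. This defines $Q^*$.

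The event that some $|h_t^{(l)}-\mu_t^{(l)}|\ge w/K$ has $Q^*$-probability at most $CT\exp(-cT^{2\eta})$. Its contribution is negligible by the global bound in Lemma 1(b). Outside this event, $F^\#(h_t^{(L)})=F^\#(\mu_t^{(L)})$. For $l\ge2$, the fluctuation of layer $l-1$ adds at most $C\sigma_{l-1}^2/(w\sigma_l)^2\le1/T$ to each term of (3). Thus
$$\mathbf E\,\mathbf{KL}_{\rm H}(Q^*)\le C(1+T^{1+2\eta}w^L),\qquad\mathbf{KL}_{\rm GP}(Q^*)\le CT^{5\eta}K/w,\qquad\mathcal R(Q^*)\le CK^{-2}.$$
Since $w^L=K/(wT)=K^{-2}=T^{-2L/(3L+2)}$, part 1 follows from (4).

*Part 2.* This posterior maximizes $\mathcal L$ over all distributions, so (4) holds for competitors outside $\mathcal G$. Mollify $F$ and $G$ at scale $1/K$, now with $K=T^{1/3}$, to obtain $F_K$ and $G_K$. Apply Lemma 1(b) to cut-off versions $\phi$ of $F_K(h)+x$ and $\gamma$ of $G_K$.

Independently of the GPs, let $h_t=\phi(h_{t-1},x_t)+\sigma_1\xi_t$ with $\sigma_1\asymp1/T$. Outside an event of negligible probability, $|h_t-z_t|\le C(K^{-1}+T^{\eta-1})$ for all $t$. The divergence of the states is $\sum_t\mathbf E_{Q^*}(f-\phi)^2(h_{t-1},x_t)/(2\sigma_1^2)\le C$. Hence $\mathcal C(Q^*)\le C(TK^{-2}+T^{5\eta}K)$. If $F,G\in C^\infty$, omit the mollification and take all $b_i=1$, which gives $\mathcal C(Q^*)\le CT^{5\eta}$. ∎

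## D Proof of Theorem 4 and Theorem 5

**Proof of Theorem 4.** We show that the fitted output, as a function of the input $m$ steps earlier, is essentially a step function with few steps.

We drop layer indices and write $\ell_h,\ell_x$ for the length scales of $f$. Fix $\eta>0$ with $6\eta<3\beta-1$ and $10\eta<\varepsilon$. Fix integers $m,D$ with $\eta(m-1)\ge4A+6$ and $\eta D\ge(3A+3)(m+1)$. Put
$$\delta=T^{-\eta},\qquad\Lambda=T^{1-\beta},\qquad p=T^{-\beta+2\eta},\qquad k=\lceil T^{\beta-\eta}\rceil .$$
All estimates below are uniform in the rule $Q$. Let $\mathbb Q$ be the joint law of the data, a draw $(f,g,h)$ from $Q$, and $k$ further independent draws $g_1,\dots,g_k$ of the output function.

*Step 1: smoothing.* Write $\tilde\phi(c)=\mathbf E_\xi\,\phi(c+\sigma\xi)$ with $\xi$ standard normal. For $f$, this acts on the first argument. Let $\|\cdot\|_t$ be the norm of $L^2(\mathcal N(\mu_t,\lambda_t))$. There is an absolute constant $C_0$ with the following property. If $\lambda_t/\sigma^2\in[3/4,4/3]$ and $|c-\mu_t|\le\sigma$, then for every $u\in\mathbb R$,
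$$|\tilde\phi(c)-u|+\sigma|\tilde\phi'(c)|\le C_0\|\phi-u\|_t, \tag{8}$$
$$\Big|\tilde\phi(c)-\int\phi\,d\mathcal N(\mu_t,\lambda_t)\Big|\le C_0\Big(\frac{|c-\mu_t|}\sigma+\psi(\lambda_t/\sigma^2)^{1/2}\Big)\|\phi-u\|_t. \tag{9}$$
Both follow from Cauchy–Schwarz applied to the density ratio of $\mathcal N(c,\sigma^2)$ to $\mathcal N(\mu_t,\lambda_t)$. For (8), use $\sigma\tilde\phi'(c)=\mathbf E_\xi[\xi(\phi(c+\sigma\xi)-u)]$. For (9), note that the $\chi^2$-divergence is a smooth function of $((c-\mu_t)/\sigma,\lambda_t/\sigma^2)$ on this compact range, with minimum zero at $(0,1)$.

For $t\ge2$ consider the five quantities
$$V_t=\sigma^{-2}\|f(\cdot,x_t)-\mu_t\|_{t-1}^2,\qquad\mathbf E_QV_t,\qquad\sigma^{-2}\big(f(h_{t-1},x_t)-\mu_t\big)^2,\qquad\psi(\lambda_t/\sigma^2),\qquad\|g-u_t\|_t^2 .$$
By (3) and the hypothesis, the $\mathbb Q$-expectations of each sum over $t$ to at most $2\Lambda$. Call a time *regular* if all five are at most $\delta^2$.

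From now on, let $t$ be an independent uniform choice among the multiples of $m$ in $[m,T-m]$. By Markov's inequality, the event $\mathsf{Reg}$ that $t,\dots,t+m$ are all regular satisfies $\mathbb Q(\mathsf{Reg}^c)\le Cp$.

*Step 2: few cells can be learned.* Under the prior, $\tilde f$ is a GP with a squared exponential kernel, amplitude $\tilde s\le T^A$, and length scales $\ell=(\ell_h^2+2\sigma^2)^{1/2}$ and $\ell_x$. Put $\ell'=\min\{\ell_x,1\}$, and tile $\mathbb R\times[0,1]$ with cells of size $\ell\times\ell'$. Let $\mathcal B=[-T^{A+3},T^{A+3}]\times[0,1]$.

Call a point $v$ *pinned* if $\mathbf E_Q(\tilde f(v)-b)^2\le C_0^2\delta^2b^2$ for some $b\ne0$. Let $\mathcal S$ be the union of the cells that meet $\mathcal B$ and contain a pinned point, and let $n$ be their number. We claim that
$$n\le C\,\mathbf{KL}_{\rm GP}(Q). \tag{10}$$

Restrict the two cell indices to the most populated pair of residue classes modulo a large absolute constant. This gives $n'\ge cn$ pinned points $v_i$, with values $b_i$, whose prior correlation matrix has off-diagonal row sums at most $1/2$. Its eigenvalues lie in $[1/2,2]$. So the prior density of $(\tilde f(v_i))_i$ is at most $2^{n'}$ times that of independent $\mathcal N(0,2\tilde s^2)$ variables.

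Let $Y$ count the indices with $|\tilde f(v_i)-b_i|\le2C_0\delta|b_i|$. Markov's inequality gives $\mathbf E_QY\ge3n'/4$. A centered normal variable of any variance falls in such an interval with probability at most $C\delta$. Therefore $\mathbf E_{P_\omega}e^{4Y}\le2^{n'}(1+C\delta)^{n'}\le e^{n'}$. By (1), $3n'\le\mathbf{KL}_{\rm GP}(Q)+n'$, which proves (10).

*Step 3: the next $m$ inputs are almost fresh.* Define a reference law $\mathbb P$ as follows. The inputs are independent and uniform, and $\omega$ is independent of them and uniform on $\Omega_T$. The functions and states follow $P_\omega$, and the $g_i$ are further prior draws. Each of the $n_0\le T^C$ cells meeting $\mathcal B$ belongs to $\mathcal S$ independently with probability $1/(n_0+1)$. Thus $-\log\mathbb P(\mathcal S\mid\omega)\le Cn\log T+1$.

By convexity of $\mathbf{KL}$ and (10), the divergence of $\mathbb Q$ from $\mathbb P$ on $(\omega,\mathcal S,f,g,x,h)$ is at most $C\Lambda\log T$. Including the $g_i$ adds at most $k\Lambda$. Put
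$$\mathcal A=(t,\omega,\mathcal S,f,g,x_{\le t},h_{\le t}),\qquad\mathcal A^+=(\mathcal A,g_1,\dots,g_k),\qquad X=(x_{t+1},\dots,x_{t+m}).$$
Under $\mathbb Q'$, let $\mathcal A^+$ have its $\mathbb Q$-law and let $X$ be independent of it and uniform on $[0,1]^m$.

Under $\mathbb P$, each block of inputs is independent of everything before it. The chain rule over the blocks therefore bounds $\mathbf{KL}(\mathbb Q\|\mathbb Q')$ by $CT^{-\beta}\log T\le p$ on $(\mathcal A,X)$, and by $CT^{-\eta}$ on $(\mathcal A^+,X)$. By (2) and Pinsker's inequality,
$$\mathbb Q'(E)\le2\mathbb Q(E)+2p\ \text{ for }E\in\sigma(\mathcal A,X),\qquad|\mathbb Q'(E)-\mathbb Q(E)|=o(1)\ \text{ for }E\in\sigma(\mathcal A^+,X). \tag{11}$$

*Step 4: a noiseless orbit.* Define, for $j=1,\dots,m$,
$$c_0=f(h_{t-1},x_t),\qquad c_j=\tilde f(c_{j-1},X_j),\qquad J_j=\partial_1\tilde f(c_{j-1},X_j),$$
and put $\Gamma=k^{-1}\sum_i\tilde g_i(c_m)$ and $U=u_{t+m}$. Let $\Gamma_0$ be the value of $\tilde g(c_m)$ when the orbit is restarted from $c_2=0$. It does not depend on $X_1$.

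Let $\mathcal E\in\sigma(\mathcal A^+)$ be the event that $|c_0|\le T^{A+2}$ and that, on $\mathcal B$,
$$|f|\le T^{A+2},\qquad\ell^i\ell_x^j\,|\partial_1^i\partial_2^j\tilde f|\le T^{A+2}\quad(i+j\le D+2),\qquad\max_{i\le k}|\tilde g_i'|\le T^{2A+2}.$$
Under $\mathbb P$, each of these Gaussian fields, normalized by its length scales, has standard deviation at most $CT^A$ and expected supremum at most $CT^A\sqrt{\log T}$. Moreover, the bound on $f$ keeps the states in range as long as all $|\xi_s|\le T^2$. Borell's inequality thus gives $\mathbb P(\mathcal E^c)\le e^{-T^3}$, and (2) gives $\mathbb Q(\mathcal E^c)\le1/T$. On $\mathcal E$, all $|c_j|\le T^{A+2}$.

Let $\mathsf{Flat}\in\sigma(\mathcal A,X)$ be the event that
$$\max_j|J_j|\le C_0\delta\qquad\text{and}\qquad\big[\,(c_1,X_2)\in\mathcal S\ \text{ or }\ |\Gamma_0-U|\le C_0\delta\,\big].$$
We check that $\mathsf{Reg}\cap\mathcal E\subset\mathsf{Flat}$. On $\mathsf{Reg}$ we have $|c_0-\mu_t|\le\sigma$, and (8) gives inductively
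$$|c_j-\mu_{t+j}|+\sigma|J_j|\le C_0\sigma V_{t+j}^{1/2}\le C_0\delta\sigma. \tag{12}$$
If $|\mu_{t+2}|\ge\sigma$, then (8) and $\mathbf E_QV_{t+2}\le\delta^2$ show that every point $(c,X_2)$ with $|c-\mu_{t+1}|\le\sigma$ is pinned, with $b=\mu_{t+2}$. Hence $(c_1,X_2)\in\mathcal S$. If $|\mu_{t+2}|<\sigma$, the same induction applies to the restarted orbit, and (8) for $g$ gives $|\Gamma_0-U|\le C_0\delta$.

By (11), $\mathbb Q'(\mathsf{Flat}^c)\le Cp$.

*Step 5: $\Gamma$ is a staircase.* Work under $\mathbb Q'$ and condition on everything except $x=X_1$. Let $\mathcal S'=\{c:(c,X_2)\in\mathcal S\}$. Given $\mathcal A$, the expected number of cells in this slice is $n\ell'$. By (10) and Markov's inequality, with probability at least $1/2$ the following all hold:

- the event $\mathcal E$ occurs;
- $\mathsf{Flat}$ fails on a set of $x$ of measure at most $Cp$;
- $\mathcal S'$ is a union of at most $C\Lambda\ell'$ intervals of length $\ell$.

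Fix such a conditioning. By (A3),
$$|U(x)-U(x')|\ge a_-^m|x-x'|. \tag{13}$$
So $\{x:|\Gamma_0-U|\le C_0\delta\}$ lies in an interval $I_0$ of length $C\delta$. Outside $I_0$, $\mathsf{Flat}$ implies $c_1\in\mathcal S'$. In particular $\mathcal S'$ is nonempty, and so $\Lambda\ell'\ge c$.

Partition $[0,1]$ into dyadic *windows* of length in $(\delta\ell'/2,\delta\ell']$. Partition these into dyadic *pieces* of length in $(\delta^3/(2\Lambda),\delta^3/\Lambda]$. Discard the windows meeting $I_0$. Also discard every window and every piece on more than half of which $\mathsf{Flat}$ fails; these have total length at most $Cp$. What remains has measure at least $3/4$ and is a union of at most
$$N=Cp\Lambda/\delta^3=CT^{1-2\beta+5\eta}$$
intervals. We claim that $|\Gamma'|\le1/T$ on it.

First consider a remaining window $I$. The degree-$D$ Taylor polynomial $P_1$ of $c_1$ satisfies
$$|c_1-P_1|+|I|\,|c_1'-P_1'|\le\rho_1:=2T^{A+2}\delta^{D+1}.$$
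Define $\rho_j=T^{3A+2}(\rho_{j-1}+(2\delta)^{D+1})$ for $j\ge2$. By the choice of $D$, we have $\rho_j\le T^{-A-1}\le\delta\min\{1,\ell\}$ for all $j\le m$.

On at least half of $I$, the polynomial $P_1$ takes values in the $\ell$-neighbourhood of $\mathcal S'$, which has measure at most $C\Lambda\ell'\ell$. The second bound of Lemma 2 gives $\sup_I|c_1'|\le C\Lambda\ell/\delta$. On a remaining piece $I'\subset I$ we therefore have
$$|I'|\sup_{I'}|c_1'|\le C\delta^2\ell\le\delta\ell .$$

We now show by induction on $j$ that, on $I'$, $|c_j'|\le|c_1'|$ and $c_j$ is within $\rho_j$ of a polynomial $P_j$ of degree at most $D^j$. Suppose this holds for $j-1$. Then $c_{j-1}$ and $P_{j-1}$ stay within $2\delta\ell$ of one point. Expand $\tilde f(\cdot,X_j)$ and $\partial_1\tilde f(\cdot,X_j)$ to degree $D$ at that point and substitute $P_{j-1}$. On $\mathcal E$ both functions are $T^{3A+2}$-Lipschitz, and both remainders are at most $T^{2A+2}(2\delta)^{D+1}$. Hence $c_j$ and $J_j$ are within $\rho_j$ of polynomials of degree at most $D^j$.

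Since $|J_j|\le C_0\delta$ on at least half of $I'$, the first bound of Lemma 2 gives $|J_j|\le C\delta\le1$ on all of $I'$. The identity $c_j'=J_jc_{j-1}'$ completes the induction. It also gives, by the choice of $m$,
$$|\Gamma'|\le T^{2A+2}(C\delta)^{m-1}T^{2A+2}\le1/T,$$
as claimed.

Put $r=a_-^m/(16N)$. By (13), each remaining interval meets $\{|\Gamma-U|\le r\}$ in a set of measure at most $(2r+1/T)/a_-^m$. Since $N=o(T)$, these sets have total measure at most $1/4$. So $|\Gamma-U|>r$ on a set of $x$ of measure at least $1/2$. Therefore $\mathbb Q'(|\Gamma-U|>r)\ge1/4$, and by (11),
$$\mathbb Q(|\Gamma-U|>r)\ge1/5. \tag{14}$$

*Step 6: return to the variational mean.* Put $\bar g=k^{-1}\sum_ig_i$ and $\bar\Gamma=\int\bar g\,d\mathcal N(\mu_{t+m},\lambda_{t+m})$, and let $\hat u=\mathbf E_Q\,g(h_{t+m})$. On $\mathsf{Reg}$, (9) and (12) give
$$|\Gamma-\bar\Gamma|\le C\big(V_{t+m}+\psi(\lambda_{t+m}/\sigma^2)\big)^{1/2}\,\|\bar g-u_{t+m}\|_{t+m}.$$
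By Cauchy–Schwarz, the right side has expectation at most $CT^{-\beta}$.

Given the data and $t$, the variable $\bar\Gamma$ is an average of $k$ independent variables with mean $\hat u$. Hence $\mathbf E_{\mathbb Q}(\bar\Gamma-\hat u)^2\le CT^{-\beta}/k$. Together,
$$\mathbf E_{\mathbb Q}\big[|\Gamma-\hat u|\,1_{\mathsf{Reg}}\big]\le CT^{-\beta+\eta/2}=o(r),$$
because $6\eta<3\beta-1$. With (14), this gives $\mathbb Q(|\hat u-u_{t+m}|>r/2)\ge1/6$ for large $T$. Thus
$$\mathbf E\bar{\mathcal R}(Q)\ge cr^2\ge cT^{4\beta-2-10\eta}\ge T^{4\beta-2-\varepsilon}.$$
For $\beta>2/5$ and small $\varepsilon$, this contradicts $\mathbf E\bar{\mathcal R}(Q)\le T^{-\beta}$. ∎

**Proof of Theorem 5.** For part 1, Theorem 3 gives the upper bound. It also gives the hypothesis of Theorem 4 for every $\beta\in(1/3,2/5)$. Letting $\beta\uparrow2/5$ gives the lower bound.

For part 2, compare $\hat Q$ with the competitor $Q^*$ from the proof of Theorem 3, part 1, equipped with the output noise chosen by $\hat Q$. This gives
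$$\mathbf{KL}(\hat Q)\le\mathbf{KL}(Q^*)+1+\frac{T\mathcal R(Q^*)}{2\tau_-^2}+\frac{\tau_0}{\tau_-^2}\Big(\big|\mathbf E_{Q^*}\langle\epsilon,e\rangle\big|+\big(\mathbf E_{\hat Q}\langle\epsilon,e\rangle\big)_+\Big).$$
We have $\mathbf E|\mathbf E_{Q^*}\langle\epsilon,e\rangle|\le(T\,\mathbf E\mathcal R(Q^*))^{1/2}$. Bound the last term by (7) with $\nu=2\tau_0/\tau_-^2$, and absorb $\frac12\mathbf{KL}(\hat Q)$ on the left. For every small $\eta>0$ we obtain
$$\mathbf E\,\mathbf{KL}(\hat Q)\le C\big(T\,\mathbf E\mathcal R(\hat Q)+T^{3/5+5\eta}\big).$$
For each large $T$, either $\mathbf E\mathcal R(\hat Q)>T^{-2/5}$, or Theorem 4 applies with $\beta=2/5-6\eta$ and $\varepsilon=\eta$. In both cases $\mathbf E\mathcal R(\hat Q)\ge T^{-2/5-25\eta}$. Since $\eta$ is arbitrary, the claim follows. ∎
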